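\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\eps{\varepsilon}
\DeclareMathOperator{\ter}{\mathbf{ter}}

\title{Ternarity of relations on finite domains:\\
asymptotically sharp bounds\\ in Peirce's reduction thesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ternarity of a relation is the least number of ternary factors needed to assemble it from relations of arity at most three by Peirce's bonding. We prove that the largest ternarity of an $n$-ary relation on a $d$-element domain, $n\geq4$, $d\geq2$, is asymptotic to $d^n/(d^3+\frac n2\log_2d)$ as $n+d\to\infty$ in any manner, and that almost all relations have this ternarity asymptotically. This gives an asymptotically sharp solution to a problem of Koshkin. We obtain analogous formulas for reductions whose only ternary factor is teridentity, when $d\geq3$, and for relations with a prescribed number of tuples, under a growth condition on their entropy. For fixed $n\geq4$ and large $d$ we also find the order of the largest ternarity for every number of tuples from $2$ to $d^n/2$. In that range it stays bounded exactly when the number of tuples is at most $d^{3-\Omega(1)}$.
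\end{abstract}

\section*{Introduction}

We study how many ternary relations it takes to build a relation of higher arity on a finite domain. The building operation is the bond of C.S. Peirce, formalized by Herzberger \cite{Herz} and Burch \cite{Bur}. It is an existentially quantified conjunction in which each free variable occurs once and each bound variable twice. Peirce's reduction thesis says that unary, binary and ternary factors suffice to bond all relations, and that the ternary ones cannot be dispensed with.

Koshkin \cite{Kos23} made the thesis quantitative by introducing the \emph{ternarity} $\ter(R)$, the least number of ternary factors in such a bond for $R$. He proved that a non-degenerate $n$-ary relation, $n\geq2$, has $\ter(R)\geq n-2$, with equality on infinite domains. On a domain of finite size $d$, equality persists when $|R|\leq d$, and $\ter(R)\leq3n-4$ when $|R|\leq d^2$. In general, however, arity does not bound ternarity: for fixed $n\geq4$ his count yields relations whose ternarity is at least of order $d^{1/(n-1)}$ \cite[Theorems 15--17]{Kos23}. Ternarity is always finite, as follows from the Galois theory of clones \cite{BKKR} or from the elementary construction in Koshkin's subsequent paper \cite{Kos24}. The explicit reductions there pass through canonical normal forms, which may have up to $d^n$ terms. Problem 3 of \cite{Kos23} asks for sharp upper bounds in terms of $n$ and $d$.

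We solve this problem asymptotically, including the leading constant. For $n\geq4$ and $d\geq2$,
\begin{equation}\label{MainTer}
\max_{R\subseteq\D^n}\ter(R)=(1+o(1))\,\frac{d^n}{d^3+\frac n2\log_2d}
\qquad\text{as }n+d\to\infty,
\end{equation}
with no restriction on the relative growth of $n$ and $d=|\D|$. The same paper defines $\ter_{I_3}(R)$ by allowing only the ternary identity $I_3$ as a ternary factor. For $n\geq3$ and $d\geq3$ we obtain
\begin{equation}\label{MainI3}
\max_{R\subseteq\D^n}\ter_{I_3}(R)=(1+o(1))\,\frac{2d^n}{3d^2+n\log_2d}
\qquad\text{as }n+d\to\infty.
\end{equation}
Both formulas also hold for almost all individual relations (Theorem \ref{All}).

Behind them is a more general law. Consider the relations with exactly $N$ tuples, and let $H=\log_2\binom{d^n}{N}$ be the entropy of this class. If $H/d^3$ grows faster than every power of $n\log_2d$, then both the largest and the typical ternarity in the class are asymptotic to $H/(d^3+\frac12\log_2H)$ (Theorem \ref{Entropy}). Sparse relations behave differently. We show that $|R|\leq d^{3-\eps}$ implies $\ter(R)\leq22n\lceil4/\eps\rceil$, so bounds linear in the arity extend from the exponents $1$ and $2$ of \cite{Kos23} to every exponent below $3$. They do not extend to $3$ itself (Theorems \ref{Sparse} and \ref{Order}).

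The closest earlier results come from circuit complexity. Shannon \cite{Sha} introduced the counting method, and Lupanov \cite{Lup58} showed that the hardest Boolean functions of $n$ variables need asymptotically $2^n/n$ binary gates. Refinements that take the number of ones into account are due to Lupanov \cite{Lup65}, see also Pippenger \cite{Pip}. Shupletsov \cite{Shu} studied such asymptotics for circuits built from fixed bases of predicates. A binary gate costs two ternary factors on average once copying is paid for, so for \emph{fixed} $d$ our asymptotic upper bounds on $\ter$ are essentially Lupanov's. We also borrow his ideas of storing information in the wiring and of local coding.

The new difficulty appears when the domain grows. The two terms in the denominator of \eqref{MainTer} are the $d^3$ bits in the table of a ternary factor and its share of the bits in the wiring. To attain the bound, almost every factor must hold an almost arbitrary table, and the wiring must carry nearly full information at the same time. Yet in a bond no variable is copied for free, and supplying each table with its own teridentities would already lose the constant. Moreover, bonding two random tables along a variable typically gives the universal relation. We resolve this by reserving a vanishing fraction of the domain for messages. Each factor can then act as a table when it is queried and as a wire when another one is.

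The paper is organized as follows. Section \ref{Prelim} fixes the terminology, and Section \ref{Count} proves the lower bound. Section \ref{Cross} contains the main construction, which Section \ref{Store} turns into a memory of asymptotically least cost. The asymptotic formulas are derived in Section \ref{Main}, and sparse relations are treated in Section \ref{Few}. We close with some open problems.

\section{Preliminaries}\label{Prelim}

We write $[q]=\{0,\dots,q-1\}$, take $\D=[d]$ with $d\geq2$, and use logarithms to base $2$. Unary, binary and ternary relations are called unaries, binaries and ternaries. The relation $I_p$ consists of the constant $p$-tuples, and $I_3$ is the \emph{teridentity}. Asymptotic statements refer to an arbitrary sequence of parameter values satisfying the stated hypotheses. The constants in $O(\cdot)$ are absolute.

A \emph{formula} is an existentially quantified conjunction of \emph{factors}, each an arbitrary unary, binary or ternary on $\D$ applied to distinct variables. The \emph{valency} of a variable is the number of factors containing it, plus $1$ if it is free.

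\begin{definition}[\cite{Kos23}]
A \textbf{bond} is a formula in which all variables have valency $2$. The \textbf{ternarity} $\ter(R)$ is the least number of ternary factors in a bond defining $R$. The \textbf{$\boldsymbol{I_3}$-ternarity} $\ter_{I_3}(R)$ is the same minimum over bonds whose ternary factors are all teridentities.
\end{definition}

We treat the two quantities in parallel, with the following notation.
\begin{center}
\begin{tabular}{|l|c|c|c|l|}
\hline
 & $\tau$ & $c$ & domain & admissible factors\\ \hline
ternary model & $\ter$ & $d^3$ & $d\geq2$ & unaries, binaries, ternaries\\ \hline
binary model & $\ter_{I_3}$ & $3d^2/2$ & $d\geq3$ & unaries, binaries\\ \hline
\end{tabular}
\end{center}
Statements involving $\tau$ or $c$ are asserted in both models. The restriction $d\geq3$ in the binary model is necessary, since binaries do not generate all Boolean relations \cite{Sch,Kos24}. We put
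\[
F(H):=\frac{H}{c+\frac12\log H},\qquad \ell:=\lceil\log(d^n+1)\rceil .
\]

It is easier to construct general formulas than bonds. The \emph{cost} of a formula is the number of its ternary factors plus the sum of $p-2$ over all its variables of valency $p\geq3$. The next lemma is the bond explication of Peirce and Burch, cf.\ \cite[Lemma 2]{Kos23}.

\begin{lemma}\label{Explic}
If a formula with admissible factors defines $R$, then $\tau(R)$ is at most its cost.
\end{lemma}
\begin{proof}
For a variable of valency $p\geq3$, give each occurrence a new bound name. Tie the new names together, along with the old one if it is free, by $I_p$, which is a chain of $p-2$ teridentities. To a variable of valency $1$ attach the universal unary.
\end{proof}

Cost is additive on conjunctions of formulas with disjoint variables. Adding a factor raises it by at most $4$, freeing a variable by at most $1$, and quantifying does not raise it. Hence lower order parts of our constructions can be described as Boolean circuits. Their gates have at most two inputs, fan-out is unrestricted, and the size is the number of inputs and gates.

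\begin{lemma}\label{Circuit}
The computations of a circuit of size $g$ can be described by a formula with $O(g)$ admissible factors, whose free variables are the values at the inputs and gates. The condition that given variables are the binary digits of $x\in\D$ takes $\lceil\log d\rceil$ binary factors.
\end{lemma}
\begin{proof}
Unaries confine variables to $\{0,1\}$, and each gate is a relation of arity at most $3$. In the binary model, describe a ternary gate relation by excluding its forbidden Boolean triples one at a time. As in \cite[Section 5]{Kos24}, the condition $(x_0,x_1,x_2)\neq(a_0,a_1,a_2)$ is equivalent to
\[
\exists t\,\Big[(t\leq2)\land\bigwedge_{i=0}^2(t=i\to x_i\neq a_i)\Big].
\]
Finally, ``$y$ is the $i$-th digit of $x$'' is a binary relation.
\end{proof}

\section{Counting bonds}\label{Count}

The lower bound is a Shannon count. To get the right constant we must avoid paying for the names of the factors. Call a bond \emph{normal} if every variable lies in exactly one non-ternary factor and every connected component contains a free variable. Its \emph{shape} is what remains when the relations are erased, up to renaming bound variables and reordering the factors and their places.

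\begin{lemma}\label{Shapes}
Let $m\geq0$ be an integer and $S=3m+n$.

\noindent\textup{(i)} Every non-empty $n$-ary $R$ with $\tau(R)\leq m$ is defined by a normal bond with at most $m$ ternaries, which are teridentities in the binary model. Such a bond has at most $S$ variables and one of at most $3^SS^{(m+n)/2}$ shapes.

\noindent\textup{(ii)} The logarithm of the number of these $R$ is at most
\begin{equation}\label{CountEq}
\tfrac12(m+n)\log S+2S+\tfrac12d^2S+d^3m,
\end{equation}
and the last term can be omitted in the binary model.
\end{lemma}
\begin{proof}
(i) Take a bond witnessing $\tau(R)=m'\leq m$. If two non-ternary factors share variables, conjoin them and quantify the shared variables. The result has arity at most $2$. Repeat while possible. Delete the components without free variables, which are true sentences because $R\neq\emptyset$. Finally, split each variable that lies in no non-ternary factor into two variables joined by $I_2$. The bond is now normal. Each variable is either free or occupies one place of one ternary, so there are $3m'+n$ variables.

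To describe the shape, keep a list of variables, initially the free ones. Take the first listed variable whose non-ternary factor has not been described, and record which of three cases occurs:
\begin{itemize}
\item the factor is a unary;
\item it is a binary leading to a new ternary, whose three variables are then appended to the list, starting with the one in the binary;
\item it is a binary whose other variable is already listed.
\end{itemize}
In the third case also record the position of the other variable. The process reaches all factors, since every component has a free variable. It takes at most $S$ steps, and the record determines when it ends, so after padding there are at most $3^S$ sequences of cases. There are at most $(3m'+n)/2$ binaries and the second case occurs $m'$ times. So the third occurs at most $(m+n)/2$ times, with at most $S$ choices each time.

(ii) Given the shape, a unary has $2^d\leq2^{d^2/2}$ choices and a binary has $2^{d^2}$. Together they have at most $2^{d^2S/2}$. Each ternary has $2^{d^3}$ choices in the ternary model and one in the binary model.
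\end{proof}

Our growth condition on a real parameter $H$ will be
\begin{equation}\label{Growth}
1\leq H\leq d^n,\qquad \frac{\log(H/c)}{\log\ell}\to\infty .
\end{equation}
It implies $H\to\infty$ and $\ell\to\infty$. Since $F(H)\geq H/(c\ell)$, it also implies that $F(H)$ eventually exceeds every fixed power of $\ell$.

\begin{theorem}\label{Lower}
Assume \eqref{Growth} and fix $0<\eps<1$. The number of $n$-ary relations with $\tau(R)\leq(1-\eps)F(H)$ is at most $2^{(1-\eps+o(1))H}$.
\end{theorem}
\begin{proof}
Take $m=\lfloor(1-\eps)F(H)\rfloor$. Since $n\leq\ell$, we have $n=o(m)$ and $S=(3+o(1))m\leq H$. The first two terms of \eqref{CountEq} total at most $(\frac12+o(1))m\log H$. In the binary model the third term is $(1+o(1))cm$. In the ternary model the fourth term is $cm$, and the third is negligible because
\[
d^2\leq(c+\tfrac12\log H)^{2/3}=o(c+\tfrac12\log H).
\]
In both cases the bound is at most $(1+o(1))\,m\,(c+\frac12\log H)$. Adding the empty relation does not affect the estimate.
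\end{proof}

\section{Crossbars and queries}\label{Cross}

In this section we construct a formula in which almost all factors hold tables, and whose tables and wiring can both be inspected through a small share of the variables.

\begin{definition}
Let $k\geq3$. The \textbf{crossbar} is the graph formed by $2k$ disjoint paths, the \textbf{rows} $\rho_{i0},\rho_{i1},\dots,\rho_{i,k+1}$ and the \textbf{columns} $\sigma_{0j},\sigma_{1j},\dots,\sigma_{k+1,j}$, together with the \textbf{rungs} $\rho_{ij}\sigma_{ij}$, where $1\leq i,j\leq k$. Given permutations $\pi_{ij}$ of $[q]$, its \textbf{lift} consists of $q$ copies of each row and each column, with copy $u$ of $\rho_{ij}$ joined to copy $\pi_{ij}(u)$ of $\sigma_{ij}$.
\end{definition}

The lift is a $q$-sheeted covering of the crossbar with $2k^2q$ trivalent vertices. In either graph we use the following terms.
\begin{center}
\begin{tabular}{|l|l|l|}
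\hline
 & ternary model & binary model\\ \hline
\emph{node} & an edge & a vertex\\ \hline
\emph{cell} & the three edges at a trivalent vertex & the two ends of an edge\\ \hline
\emph{port} & an edge at a vertex of degree $1$ & a vertex of degree $1$\\ \hline
\end{tabular}
\end{center}
Nodes of the lift will be variables, and its cells will carry factors. Two distinct cells share at most one node.

A \emph{route} is the sequence of nodes, at least two in number, along a path of the crossbar that starts at a vertex of degree $1$ and ends at a trivalent one. Its last node is its \emph{target}. Consecutive nodes of a route lie in a common cell, and its first node is its only port. A route has $q$ disjoint lifts, which we number by the copy in which they start. Their last nodes are the $q$ lifts of the target.

Call a cell of the crossbar \emph{accessible} if each of its nodes is the target of two routes, called \emph{first} and \emph{second}, such that all these routes are pairwise disjoint apart from the common target of each pair.

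\begin{lemma}\label{Routes}
\textup{(i)} There are at least $2k(k-2)$ accessible cells in the ternary model, and at least $3k(k-2)$ in the binary model.

\noindent\textup{(ii)} For all $i,j$ there are routes $\gamma_{ij},\delta_{ij}$ that share only their target, such that lift $u$ of $\gamma_{ij}$ meets lift $v$ of $\delta_{ij}$ if and only if $v=\pi_{ij}(u)$.
\end{lemma}
\begin{proof}
(i) In the ternary model, take the cell at $\rho_{ij}$ with $2\leq j\leq k-1$. The following three pairs of paths share no edges other than the last edge of each pair:
\[
\begin{array}{lcl}
\rho_{i0},\dots,\rho_{i,j-1},\rho_{ij} &\text{and}& \sigma_{0,j-1},\dots,\sigma_{i,j-1},\rho_{i,j-1},\rho_{ij};\\
\rho_{i,k+1},\dots,\rho_{i,j+1},\rho_{ij} &\text{and}& \sigma_{0,j+1},\dots,\sigma_{i,j+1},\rho_{i,j+1},\rho_{ij};\\
\sigma_{0j},\dots,\sigma_{ij},\rho_{ij} &\text{and}& \sigma_{k+1,j},\dots,\sigma_{ij},\rho_{ij}.
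\end{array}
\]
Exchanging rows and columns gives another $k(k-2)$ cells.

In the binary model, the ends of the rung $\rho_{ij}\sigma_{ij}$ are reached from both ends of row $i$ and from both ends of column $j$. For the edge $\rho_{ij}\rho_{i,j+1}$ with $1\leq j<k$, reach $\rho_{ij}$ along the row from $\rho_{i0}$, and along column $j$ followed by a rung. Reach $\rho_{i,j+1}$ along the row from $\rho_{i,k+1}$, and along column $j+1$ followed by a rung. Column edges are symmetric. This gives $k^2+2k(k-1)\geq3k(k-2)$ cells.

(ii) Let $\gamma_{ij}$ follow $\rho_{i0},\dots,\rho_{ij},\sigma_{ij}$. Let $\delta_{ij}$ follow $\sigma_{0j},\dots,\sigma_{ij}$, continued to $\rho_{ij}$ in the ternary model. The common target is the rung in the ternary model and $\sigma_{ij}$ in the binary model. The claim on lifts is immediate from the definition.
\end{proof}

Select exactly $2k(k-2)$, respectively $3k(k-2)$, accessible cells, and order the nodes of each. List their routes together with all $\gamma_{ij}$ and $\delta_{ij}$, treating routes listed for different purposes as different. The list has at most $14k^2$ entries. For a selected cell $C=(v_1,\dots,v_r)$, let $C^u$ be the lift of $C$ containing the last node of lift $u$ of the first route to $v_1$. As $u$ runs over $[q]$, this enumerates the lifts of $C$.

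Suppose that $\beta:=\lfloor\sqrt d\rfloor-7k^2\geq2$. Then $1+14k^2\beta+\beta^2\leq d$, so $\D$ has room for three disjoint kinds of symbols:
\begin{itemize}
\item the \emph{blank} $0$;
\item the \emph{messages} $\langle\gamma,p\rangle:=1+\beta\nu+p$, where $\gamma$ is the listed route with number $\nu\in[14k^2]$ and $p\in[\beta]$;
\item a set $A$ of \emph{data symbols}, which we identify with $[\beta]\times[\beta]$.
\end{itemize}
A message carries one half of a data symbol. Its effect on arrival is described by the set
\[
E_\gamma(p):=\begin{cases}
([\beta]\times\{p\})\cup\{0\}&\text{if $\gamma$ is a second route of a selected cell},\\
\{p\}\times[\beta]&\text{otherwise}.
\end{cases}
\]

\begin{definition}
Choose an arbitrary \textbf{table} $P(C^u)\subseteq A^r$ for every lift $C^u$ of every selected cell. The \textbf{crossbar formula} has a variable for each node of the lift, with the ports free, and imposes the following rules.

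\noindent\textup{(F)} Let $x,x'$ be consecutive variables on a lift of a listed route $\gamma$. If $x=\langle\gamma,p\rangle$, then $x'=\langle\gamma,p\rangle$ when $x'$ is not the last variable, and $x'\in E_\gamma(p)$ when it is.

\noindent\textup{(T)} If all variables of $C^u$ have values in $A$, then the tuple of their values is in $P(C^u)$.

\noindent There is one factor for each cell of the lift, namely the conjunction of all rules whose variables lie in that cell.
\end{definition}

The factors are admissible and the cost is $2k^2q$. Indeed, in the ternary model there are $2k^2q$ ternaries and all valencies are $2$. In the binary model there are no ternaries, $2k^2q$ variables have valency $3$, and the ports have valency $2$.

To \emph{launch} $p$ along a lift of $\gamma$ means to give its port the value $\langle\gamma,p\rangle$. We use two kinds of assignments to the ports. In both, the ports not mentioned are blank.

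A \emph{table query} $(C,u,a)$ is given by a selected cell $C=(v_1,\dots,v_r)$, a number $u\in[q]$, and a tuple $a\in A^r$ with members $a_s=(p_s,p_s')$. For every $s$ it launches $p_s'$ along all lifts of the second route to $v_s$. For $s\geq2$ it launches $p_s$ along all lifts of the first route to $v_s$. It launches $p_1$ only along lift $u$ of the first route to $v_1$.

A \emph{rung query} $(i,j,u,Z)$, where $u\in[q]$ and $Z\subseteq[q]$, launches $0$ along lift $u$ of $\gamma_{ij}$, and $1$ along the lifts $v\in Z$ of $\delta_{ij}$.

It is important that a table query does not depend on the permutations $\pi_{ij}$. A circuit that had to know them would contain all the information that we intend to store in the wiring.

\begin{lemma}[\textbf{Query lemma}]\label{Query}
A table query $(C,u,a)$ satisfies the crossbar formula if and only if $a\in P(C^u)$. A rung query $(i,j,u,Z)$ satisfies it if and only if $\pi_{ij}(u)\notin Z$.
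\end{lemma}
\begin{proof}
By (F), in any satisfying assignment a launched message occupies all non-final variables of its lifted route, and forces the last one into $E_\gamma(p)$.

In a table query, the $s$-th variable of $C^u$ receives both $p_s$ and $p_s'$. Its value lies in $\{p_s\}\times[\beta]$ and in $([\beta]\times\{p_s'\})\cup\{0\}$, so it is $a_s$. Then (T) gives $a\in P(C^u)$.

Conversely, suppose $a\in P(C^u)$. Put each launched message on all non-final variables of its lifted route. Put $a_s$ on all lifts of $v_s$ for $s\geq2$, put $a_1$ on the lift of $v_1$ in $C^u$, and leave all other variables blank. By disjointness of the routes this is well defined and extends the query. The premise of (F) holds only along launched routes, and there its conclusion holds too. In particular, the blank lifts of $v_1$ are reached only by second routes, which permit the blank. As for (T), a selected cell other than $C$ has a node outside $C$, and no lift of that node holds a data symbol. A lift of $C$ other than $C^u$ has a blank first variable. So the premise of (T) holds only at $C^u$, where $a\in P(C^u)$.

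In a rung query with $\pi_{ij}(u)\in Z$, one variable is forced into both $\{0\}\times[\beta]$ and $\{1\}\times[\beta]$, which is impossible. If $\pi_{ij}(u)\notin Z$, the launched routes are pairwise disjoint. Put the messages on their non-final variables, the data symbols $(0,0)$ and $(1,0)$ on the respective last variables, and blanks elsewhere. Then (F) holds. All data symbols lie over a single node of the crossbar, so no cell contains two of them and (T) is vacuous.
\end{proof}

Small domains have no room for messages, but on them we will need only rung queries. These can be answered, for any $d$, by the \emph{bare formula}
\[
\bigwedge_{i,j=1}^k\ \bigwedge_{u\in[q]}\neg\big(y_{iu}=1\land z_{j,\pi_{ij}(u)}=1\big).
\]
Its $2kq$ variables are free, and we call them ports, regarding $y_{iu}$ and $z_{ju}$ as the lifts of $2k$ ports $y_i,z_j$. The factors are binary and the valencies are $k+1$, so the cost is less than $2k^2q$. The rung query $(i,j,u,Z)$ now sets $y_{iu}=1$, sets $z_{jv}=1$ for $v\in Z$, and sets all other ports to $0$. Again it satisfies the formula if and only if $\pi_{ij}(u)\notin Z$.

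\section{Storage in bonds}\label{Store}

We now attach a circuit that converts addresses into queries. Ports make up a share $O(1/k)$ of the lifted crossbar, which is why the circuit will be negligible.

\begin{theorem}\label{Memory}
Let $d$ and an integer $M\geq4$ vary so that $\log(M/c)/\log\log M\to\infty$. For every $W\subseteq[M]$, the set of $\lceil\log M\rceil$-digit binary expansions of the elements of $W$ is defined by a formula with admissible factors and cost at most $(1+o(1))F(M)$, uniformly in $W$.
\end{theorem}
\begin{proof}
Put $\mu=\log M$. Then $\mu\to\infty$, eventually $\log d\leq\mu$, and $F(M)\geq M/(c\mu)$ eventually exceeds every fixed power of $\mu$. Fix $0<\eps<1$. It suffices to obtain cost at most $(1+2\eps)F(M)$ eventually. If this failed infinitely often, it would fail along a subsequence on which $d$ is constant or $d\to\infty$. So we may assume one of these two cases.

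\smallskip
\emph{Parameters.} If $d$ is constant, use the bare formula with $k=\lceil\mu\rceil$. If $d\to\infty$, use the crossbar formula with $k=\lceil\log^2d\rceil$, so that $\beta\sim\sqrt d$. In both cases $k\to\infty$, $\log d=o(k)$ and $k\leq\mu^2+1$. Set
\[
q:=\Big\lceil\frac{(1+\eps)F(M)}{2k^2}\Big\rceil,\qquad
b:=\Big\lfloor\log\frac{q}{k^4\mu}\Big\rfloor .
\]
Then $q$ eventually exceeds every fixed power of $\mu$, we have $1\leq b\leq\mu$ eventually, and
\[
2k^2q=(1+\eps+o(1))F(M),\qquad b=\mu-\log c-O(\log\mu).
\]

\smallskip
\emph{Locations.} A \emph{rung location} is a tuple $(i,j,u,t)$ with $1\leq i,j\leq k$, $u\in[q]$ and $t\in[b]$. There are $k^2qb$ of them. When $d\to\infty$ we also have \emph{table locations}, one for each table query $(C,u,a)$. Their number is $2k(k-2)q\beta^6$ in the ternary model and $3k(k-2)q\beta^4$ in the binary model, which is $(1-o(1))\,2k^2q\,c$ in both. When $d$ is constant there are no table locations, but then $c=o(\mu)$. Since $\log c+\log\mu=o(c+\mu)$, the total number of locations is in either case
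\[
(1+o(1))\,2k^2q\,(c+\mu/2)=(1+\eps+o(1))M,
\]
which is eventually at least $M$. Number the rung locations, and then the table locations, lexicographically from $0$. Assign the bit $1$ to the locations with numbers in $W$, and $0$ to the rest.

Define the tables by putting $a\in P(C^u)$ exactly when location $(C,u,a)$ has bit $1$. For fixed $i,j$, the bits at the rung locations form a function $f_{ij}:[q]\to\{0,1\}^b$. Choose $\pi_{ij}$ so that $g_{ij}:=f_{ij}\circ\pi_{ij}^{-1}$ is lexicographically non-decreasing, and let
\[
Z_{ijt}:=\{v\in[q]:\text{bit $t$ of $g_{ij}(v)$ is }0\}.
\]
Location $(i,j,u,t)$ has bit $1$ exactly when $\pi_{ij}(u)\notin Z_{ijt}$. Associate to it the rung query $(i,j,u,Z_{ijt})$. By Lemma \ref{Query}, or its counterpart for the bare formula, the query associated to location number $y$ satisfies the formula if and only if $y\in W$.

\smallskip
\emph{Addressing.} We claim that a circuit of size $O(kq\log d)$ tests whether $y<M$ and, if so, computes the digits of all port values in the query for $y$.

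The test, the kind of the location and its components are obtained by a bounded number of comparisons, subtractions and divisions of $O(\mu)$-digit numbers. For each of the $O(k)$ ports before lifting, a query places a single symbol on all of its lifts, on lift $u$ only, on the lifts in $Z_{ijt}$, or on none. The alternative and the symbol are found by distinguishing $O(k^2)$ cells and rungs and adding a constant to a component of the location. We also compute the $k^2b$ indicators of the possible values of $(i,j,t)$. All this takes $\mu^{O(1)}=o(q)$ gates.

A decoder with $O(q)$ gates gives the indicators of $v=u$ for all $v\in[q]$. For the indicators of $v\in Z_{ijt}$, note that each $g_{ij}$ changes its value fewer than $2^b$ times. So $[q]$ splits into at most $k^22^b$ intervals on which all the $g_{ij}$ are constant. The elements of an interval share one indicator, and it is a disjunction of at most $k^2b$ indicators of values of $(i,j,t)$. This takes at most $k^42^bb\leq q$ gates. Each of the $O(kq)$ lifted ports now needs $O(1)$ gates to decide whether it is blank, and $O(\log d)$ gates for its digits. This proves the claim.

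Use Lemma \ref{Circuit} to attach the circuit to the ports, require $y<M$, and quantify everything except the digits of $y$. The resulting formula defines $W$, and its cost is at most $2k^2q+O(kq\log d)=(1+\eps+o(1))F(M)$.
\end{proof}

\section{Ternarity and entropy}\label{Main}

To store a relation at the price of its entropy we compress it in short pieces, following the principle of local coding \cite{Lup65}. One precaution is needed. The memory of Theorem \ref{Memory} can confirm that a stored bit is $1$, but our formulas have no negation with which to confirm a $0$.

We use the code of Berger \cite{Ber}. A \emph{codeword} is a binary word of a fixed length, followed by the number of its zeros written in binary with a fixed number of digits. If two codewords satisfy $w\leq w'$ coordinatewise, then $w=w'$. Indeed, if their first parts differed, the first part of $w$ would have more zeros than that of $w'$, while the coordinatewise inequality between the counts says that it has at most as many.

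\begin{theorem}\label{Upper}
Assume \eqref{Growth}. Then $\tau(R)\leq(1+o(1))F(H)$, uniformly over all $R\subseteq\D^n$ with $\log\binom{d^n}{|R|}\leq H$.
\end{theorem}
\begin{proof}
Identify $\D^n$ with $[d^n]$ by base $d$ expansions. For an interval $J\subseteq[d^n]$ put $h(J)=\log\binom{|J|}{|R\cap J|}$. It vanishes on singletons. Appending a point to $J$ multiplies the binomial coefficient by a number between $1$ and $d^n$, so it raises $h$ by at most $\ell$. Going from left to right, cut $[d^n]$ into maximal intervals with $h(J)\leq\ell^2$. All but the last have $h(J)>\ell^2-\ell$. Choosing $|R\cap J|$ points in every $J$ gives a subset of size $|R|$, so $\sum_Jh(J)\leq H$. Hence the number of intervals is at most
\[
M:=\lfloor H/(\ell^2-\ell)\rfloor+1.
\]

For each $J$, take the smaller of the sets $R\cap J$ and $J\setminus R$, and let $e_1<\dots<e_z$ be the offsets of its points from the start of $J$. Since $z\leq|J|/2$, we have $2^z\leq\binom{|J|}{z}\leq2^{\ell^2}$, and so $z\leq\ell^2$. In the combinatorial number system \cite[7.2.1.3]{Knu} this set is represented by the integer
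\[
\xi=\sum_{i=1}^z\binom{e_i}{i}<\binom{|J|}{z}.
\]
It is recovered by taking for $e_z$ the largest $e$ with $\binom ez\leq\xi$, subtracting, and continuing with $z-1$.

The \emph{record} of $J$ consists of its first point, its length, a bit saying which of the two sets was taken, and the numbers $z$ and $\xi$, in fields of fixed width. Made into a codeword, it has length $L=\ell^2+O(\ell)$. Each $e_i$ can be found by binary search using numbers with $O(\ell^3)$ digits. So a circuit of size $\ell^{O(1)}$ decides whether $x\in R\cap J$ from this codeword and the digits of $x_1,\dots,x_n$. Its behavior on other words is immaterial.

List the codewords of the intervals as $w^0,\dots,w^{M-1}$, with repetitions if necessary, and put $W_s=\{y\in[M]:w^y_s=1\}$ for $s\in[L]$. Then $x\in R$ if and only if there are $y$ and $w\in\{0,1\}^L$ such that
\begin{itemize}
\item[(a)] $y<M$, $w$ is a codeword, and the circuit accepts $(w,x)$;
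\item[(b)] $y\in W_s$ for every $s$ with $w_s=1$.
\end{itemize}
Indeed, (b) says that $w\leq w^y$, which for codewords means $w=w^y$.

Represent $y$ by its binary digits. By Lemma \ref{Circuit}, condition (a) takes $\ell^{O(1)}$ factors. For (b), if $W_s=\emptyset$ require $w_s=0$. Otherwise let a circuit compute $y_s$, equal to $y$ when $w_s=1$ and to a fixed element of $W_s$ when $w_s=0$, and require $y_s\in W_s$ by Theorem \ref{Memory}. That theorem applies because $H/\ell^2\leq M\leq2^\ell$, so that eventually
\[
\frac{\log(M/c)}{\log\log M}\geq\frac{\log(H/c)}{\log\ell}-2.
\]
The total cost is at most $(1+o(1))\,L\,F(M)+\ell^{O(1)}$. By \eqref{Growth} we have $LM\sim H$, $\log M\sim\log H$ and $\ell^{O(1)}=o(F(H))$. Lemma \ref{Explic} completes the proof.
\end{proof}

The upper and lower bounds now meet.

\begin{theorem}[\textbf{Entropy law}]\label{Entropy}
Let $n,d,N$ vary so that $H=\log\binom{d^n}{N}$ satisfies \eqref{Growth}. The largest value of $\tau$ on $n$-ary relations with $N$ tuples is
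\[
(1+o(1))\,\frac{H}{c+\frac12\log H}.
\]
For every fixed $0<\eps<1$, the share of these relations with $\tau(R)\leq(1-\eps)F(H)$ is eventually at most $2^{-\eps H/2}$.
\end{theorem}
\begin{proof}
There are $2^H$ such relations. Apply Theorems \ref{Lower} and \ref{Upper}.
\end{proof}

\begin{theorem}[\textbf{Sharp bounds on ternarity}]\label{All}
Let $n+d\to\infty$. Then \eqref{MainTer} holds for $n\geq4$, $d\geq2$, and \eqref{MainI3} holds for $n\geq3$, $d\geq3$. In both cases, for every fixed $0<\eps<1$, the share of $n$-ary relations with $\tau(R)\leq(1-\eps)F(d^n)$ is eventually at most $2^{-\eps d^n/2}$.
\end{theorem}
\begin{proof}
Take $H=d^n$. In both cases $\log(H/c)\geq\frac14n\log d-1$ and $\ell\leq n\log d+2$, so \eqref{Growth} holds. There are $2^H$ relations in all, and each satisfies the hypothesis of Theorem \ref{Upper}. Combine it with Theorem \ref{Lower}.
\end{proof}

\begin{example}
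On large domains almost every quaternary has ternarity $(1+o(1))d$, and almost every ternary needs $(\frac23+o(1))d$ teridentities. On infinite domains the corresponding values for non-degenerate relations are $2$ and $1$. For fixed $d\geq3$ and $n\to\infty$, both maxima are asymptotic to $2d^n/(n\log d)$, so arbitrary ternaries are then asymptotically no better than teridentities. When $d\to\infty$ and $n\sim2d^3/\log d$, tables and wiring contribute equally, and the largest ternarity is asymptotic to $\frac12d^{n-3}$.
\end{example}

\section{Sparse relations}\label{Few}

Condition \eqref{Growth} leaves out the relations with few tuples. We now consider them in the ternary model. The construction combines Peirce's hypostatic abstraction, in the form of attaching a key \cite[Theorem 9]{Kos23}, with a Bloom filter \cite{Blo} built from universal hash functions \cite{CW}.

\begin{theorem}\label{Sparse}
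If $R\subseteq\D^n$, $n\geq2$, and $1\leq|R|\leq N<d^3$, then
\[
\ter(R)\leq22n\Big\lceil\frac{4\log d}{\log(d^3/N)}\Big\rceil .
\]
In particular, $\ter(R)\leq22n\lceil4/\eps\rceil$ when $|R|\leq d^{3-\eps}$ and $\eps>0$.
\end{theorem}
\begin{proof}
Let $t$ be the value of the ceiling. First consider $Q\subseteq\D^4$ with $1\leq|Q|\leq N$. Let
\[
\varphi(x)=f_1(x_1)+f_2(x_2)+f_3(x_3)+f_4(x_4)\bmod d
\]
with independent uniformly random $f_i:\D\to\D$. Two distinct tuples have the same value with probability $1/d$. Three independent functions of this kind form a map $\psi:\D^4\to\D^3$, and a given $x\notin Q$ has $\psi(x)\in\psi(Q)$ with probability at most $N/d^3$. For $t$ independent maps $\psi_j$, the expected number of $x\notin Q$ passing all $t$ tests is less than $d^4(N/d^3)^t\leq1$. So for some choice of the maps,
\[
Q(x)\iff\bigwedge_{j=1}^t\big[\psi_j(x)\in\psi_j(Q)\big].
\]
The graph of each $\varphi$ is a chain of three ternaries, and each $\psi_j(Q)$ is a ternary. This gives $10t$ ternaries. The four free variables have valency $3t+1$, and the others have valency $2$. Hence $\ter(Q)\leq22t-4$.

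Now label the tuples of $R$ by distinct elements of $\D^3$. Let $Q_i(y_1,y_2,y_3,x)$ say that $(y_1,y_2,y_3)$ labels a tuple whose $i$-th member is $x$. Then $|Q_i|=|R|$ and
\[
R(x_1,\dots,x_n)=\exists y_1\exists y_2\exists y_3\bigwedge_{i=1}^nQ_i(y_1,y_2,y_3,x_i).
\]
Substituting bonds for the $Q_i$ gives cost at most $n(22t-4)+3(n-2)\leq22nt$.
\end{proof}

For non-empty $n$-ary relations we also have
\begin{equation}\label{Union}
\ter(R\cup R')\leq\ter(R)+\ter(R')+5n,
\end{equation}
by Lemma \ref{Explic} applied to
\[
\exists t\,\exists y\,\exists y'\Big[R(y)\land R'(y')\land\bigwedge_{i=1}^n(t=0\to x_i=y_i)\land(t\neq0\to x_i=y_i')\Big].
\]
Here there are $2n$ new ternaries, each $x_i$ has valency $3$, and $t$ has valency $2n$.

Let $T(n,d,N)$ be the largest ternarity of an $n$-ary relation with exactly $N$ tuples.

\begin{theorem}\label{Order}
There are absolute constants $K_1,K_2>0$ such that for every $n\geq4$, all $d\geq d_0(n)$ and all $2\leq N\leq d^n/2$,
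\[
K_1\Phi\leq T(n,d,N)\leq K_2\Phi,\qquad
\Phi:=\begin{cases}
\dfrac{n\log d}{\log(2d^3/N)},&N\leq d^3,\\[3mm]
\dfrac{N}{d^3}\log\dfrac{d^n}{N},&N>d^3.
\end{cases}
\]
\end{theorem}
\begin{proof}
Put $m=T(n,d,N)$ and $H=\log\binom{d^n}{N}$. The standard bounds on binomial coefficients and $d^n/N\geq2$ give
\begin{equation}\label{Binom}
N\log(d^n/N)\leq H\leq3N\log(d^n/N).
\end{equation}

\emph{Upper bound.} For $N\leq d^3/2$ use Theorem \ref{Sparse}, noting that $\log(d^3/N)\geq\frac12\log(2d^3/N)$ and that the number under the ceiling exceeds $1$. For $d^3/2<N\leq d^{7/2}$, split the relation into $O(N/d^3)$ non-empty parts of size at most $d^3/2$. Theorem \ref{Sparse} and \eqref{Union} give $m=O(nNd^{-3}\log d)$. This is $O(\Phi)$, since in this range $\log(2d^3/N)\leq2$ and $\log(d^n/N)\geq\frac n8\log d$. For $N>d^{7/2}$ we have $H\geq d^{7/2}$, so \eqref{Growth} holds along every sequence with $n$ fixed and $d\to\infty$. By Theorem \ref{Upper}, $m\leq2H/d^3\leq6\Phi$ for large $d$, uniformly in $N$.

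\emph{Lower bound.} For large $d$ we have $(d-1)^n\geq d^n/2$, so there is a relation consisting of the zero tuple and $N-1$ tuples without zeros. It is non-degenerate, that is, not a Cartesian product over a non-trivial partition of the positions, because mixing the zero tuple with another one leads out of it. Non-degenerate $n$-ary relations have ternarity at least $n-2$ \cite[Theorem 16]{Kos23}, so $m\geq n/2$. This settles the case $N\leq d$, where $\Phi\leq n/2$.

It also gives $S=3m+n\leq5m$. By the upper bound already proved, $\log S=O(n\log d)$. So the logarithm of the number of shapes in Lemma \ref{Shapes} is $O(mn\log d)$. If $N>d^3$, then \eqref{CountEq} yields $H\leq2d^3m$ for large $d$, and $m\geq\Phi/2$ by \eqref{Binom}.

Finally, let $d<N\leq d^3$. In a normal bond for a relation with $N$ tuples, choose one satisfying assignment for each tuple. Delete from every factor the tuples that these assignments do not use. The relation defined is unchanged, and each factor now has at most $N$ tuples. There are at most $m+S\leq6m$ factors, each with at most $\sum_{i\leq N}\binom{d^3}{i}\leq(\mathrm ed^3/N)^N$ possibilities. Since $N>d$, for large $d$ we get
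\[
N(n-3)\log d\leq H\leq6mN\log\frac{\mathrm ed^3}{N}+O(mn\log d)\leq7mN\log\frac{\mathrm ed^3}{N}.
\]
As $n-3\geq n/4$ and $\log(\mathrm ed^3/N)\leq\frac32\log(2d^3/N)$, this gives $m\geq\Phi/42$.
\end{proof}

\begin{corollary}\label{Threshold}
Fix $n\geq4$, and let $d\to\infty$ with $2\leq N=N(d)\leq d^n/2$. Then $T(n,d,N)$ is bounded if and only if $\limsup\frac{\log N}{\log d}<3$. If $N=\lfloor d^\alpha\rfloor$ with a fixed $3<\alpha<n$, then
\[
T(n,d,N)=(1+o(1))\,(n-\alpha)\,d^{\alpha-3}\log d .
\]
\end{corollary}
\begin{proof}
For $N\leq d^3$ we have $\Phi=n/\big(3-\frac{\log N-1}{\log d}\big)$. For $N>d^3$, concavity in $N$ gives $\Phi\geq\min\{(n-3)\log d,\,d^{n-3}/2\}\to\infty$. This proves the first claim. The second follows from Theorem \ref{Entropy}, since $H\sim(n-\alpha)d^\alpha\log d$ and $\log H=o(d^3)$.
\end{proof}

\section{Conclusions and open problems}

We found the asymptotics of the largest and the typical ternarity, and of $I_3$-ternarity for $d\geq3$, uniformly in the arity and the size of the domain. To first order, the restriction that a bound variable be used only twice causes no loss against the counting bound. For fixed arity at least four, the bounded ternarity familiar from infinite domains survives up to $d^{3-\eps}$ tuples and is lost at $d^3$.

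In the sparse range Theorem \ref{Order} gives only the order of magnitude. Our crossbar consults one table at a time, while the filter of Theorem \ref{Sparse} consults all of its tables at once and spends most of its ternaries on delivering their arguments.
\begin{quote}
{\bf Problem 1:} For fixed $1<\alpha<3$, how does $\limsup_{d\to\infty}T(n,d,\lfloor d^\alpha\rfloor)$ grow with $n$, including the leading constant?
\end{quote}
The entropy law is symmetric under complementation, but the proof of Theorem \ref{Order} is not.
\begin{quote}
{\bf Problem 2:} Find the order of the largest ternarity of relations whose complements are too small for \eqref{Growth} to hold.
\end{quote}
Finally, our unbounded lower bounds come from counting and do not exhibit any particular relation.
\begin{quote}
{\bf Problem 3:} Give explicit quaternaries on $[d]$ whose ternarity is of order $d$.
\end{quote}

\end{document}
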